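# Online kernel learning with constant support vectors: sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Zhang, Jin, Weng and Zhang showed that online Nyström kernel learning converges at rate $O(\log T/T)$ with $O(\log^2T)$ random support vectors, provided the kernel matrix is incoherent and nearly low rank. We determine the sample complexity of this problem, including its leading constant, for arbitrary bounded kernels. Let $\rho$ be the smoothness of the loss divided by the regularization parameter. For an $O(1/T)$ rate in expectation, the worst-case number of uniformly sampled support vectors is $(c_*+o(1))\rho$, where $c_*=\max_{s>0}s^{-1}\ln(1+s+s^2)\approx1.1216$. At confidence $1-\delta$ it is $(1+o(1))\rho\ln(1/\delta)$. With adaptive selection, $\lfloor\rho\rfloor$ support vectors suffice at every confidence level, and no selection rule has a better leading constant. None of these numbers depends on $T$. The main tool is a dimension-free inequality for the projection onto the span of a Poisson sample.

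*Keywords:* Online learning, Kernel machine, Nyström, Sample complexity, Lower bound

## 1. Introduction

A kernel classifier trained online may turn each of its $T$ training examples into a support vector, so training takes quadratic time. The Nyström method [2] avoids this growth by fixing $M$ support vectors in advance and learning in their span. The question is how small $M$ can be.

Lin et al. [1] studied this question for a $\beta$-smooth convex loss with regularization parameter $\lambda$. Let $\mathcal L$ be the regularized risk and $f_*$ a minimizer of the unregularized risk. Their main theorem gives $\mathcal L(\widehat f_T)-\mathcal L(f_*)=O(\log T/T)$ with high probability when

$$M\gtrsim\max\{\rho\mu^2r\widehat\lambda_r,\ \mu^2\log^2T\},\qquad\rho\triangleq\beta/\lambda .$$

Here $\mu$ is the coherence of the kernel matrix, and $\widehat\lambda_r$ is the sum of its eigenvalues beyond an index $r\gtrsim\log T$. They asked whether $\log^2T$ can be lowered, and whether adaptive selection of support vectors helps.

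The operator-norm analysis of Rudi et al. [3] gives a partial answer. Transferred to this problem, it yields $M=O(\rho\ln(\rho/\delta))$ at confidence $1-\delta$. The term $\rho\ln\rho$ is unavoidable for that method of proof.

In this work we show that the learning problem does not need this term, and we find the thresholds it does have. Table 1 lists them. Each upper bound gives an $O(1/T)$ rate for every bounded kernel. Below each lower bound, there is a problem on which the error does not tend to zero, however the classifier is trained.

**Table 1.** Worst-case number of support vectors needed to compete with $f_*$. The $o(1)$ terms vanish as $\rho\to\infty$ and, in the second row, $\delta\to0$, at any relative speed.

| Selection | Guarantee | Sufficient | Necessary |
|---|---|---|---|
| Uniform | in expectation | $(c_*+o(1))\rho$ | $(c_*-o(1))\rho$ |
| Uniform | confidence $1-\delta$ | $(1+o(1))\rho\ln\frac1\delta$ | $(\rho-1)\ln\frac1\delta$ |
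| Adaptive, without labels | confidence $1-\delta$, $\delta<1/\rho$ | $\lfloor\rho\rfloor$ | $\lceil\rho\rceil-1$ |
| Arbitrary | either | $\lfloor\rho\rfloor$ | $(\sqrt\rho-1)^2$ for $\rho\ge1$ |

We prove these results for a family of benchmarks that runs from $\mathcal L(f_*)$ down to $\min\mathcal L$. We also give a distribution-dependent bound, which is much smaller when the spectrum decays.

Section 2 reviews earlier work. Section 3 gives the algorithms and upper bounds, Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in the appendices.

## 2. Related work

### 2.1. Kernel learning

*Budget and sparse online learning:* The number of support vectors can be controlled by projection [4], randomized updates [5], a fixed feature map [6], or a dictionary grown during learning [7–9]. These works mostly bound mistakes or regret on arbitrary sequences. The setting of [1], which we keep, is stochastic.

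*Stochastic gradient descent:* For strongly convex objectives, linearly weighted averaging removes the factor $\log T$ from the rate, in expectation [10] and with high probability [11]. We use this device as it stands. Our contribution concerns the number of support vectors.

### 2.2. Nyström method

The closest results bound $M$ through ridge leverage scores [3,12,13]. Let $\mathcal N_\infty(\tau)\le1/\tau$ be the largest leverage score at level $\tau$. Rudi et al. [3] show that $O((1+\mathcal N_\infty(\tau))\ln\frac1{\tau\delta})$ uniform samples bring the Nyström residual down to operator norm $O(\tau)$. Estimates of this type underlie the analyses of Nyström stochastic gradient methods [14] and of general convex losses [15]. For the bias of ordinary ridge regression, bounds in expectation without logarithms follow from exchangeability [16].

Our Lemma 3 compares an expected projection with a resolvent. For determinantal sampling such a comparison is a known identity [17], whereas Lemma 3 concerns independent samples. Its proof uses randomized Kaczmarz steps [18] in a metric that changes with time.

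The adaptive rule combines a polynomial identity of Cai et al. [19] with the barrier argument of Marcus et al. [20], and we claim no novelty for that technique. Two of our lower bounds use the equicorrelated matrix, a standard hard case for column selection [21].

## 3. Online kernel learning with Nyström method

### 3.1. Background and notation

Let $\kappa$ be a measurable kernel with $\kappa(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. Write $\Phi(x)=\kappa(x,\cdot)$. Examples $(x,y)$ are drawn independently from a distribution $\mathbb P$. The operator $\Sigma=\mathrm E\,\Phi(x)\otimes\Phi(x)$ has eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. For a positive operator $C$, put $\|v\|_C^2=\langle v,Cv\rangle$.

The loss $\ell(y,z)\ge0$ is convex in $z$, and its derivative in $z$ satisfies

$$|\ell'(y,z)|\le G,\qquad|\ell'(y,z)-\ell'(y,z')|\le\beta|z-z'|.$$

Define

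$$\bar\ell(f)=\mathrm E\,\ell(y,f(x)),\qquad\bar\ell_*=\inf_{\mathcal H}\bar\ell,\qquad\mathcal L(f)=\bar\ell(f)+\frac\lambda2\|f\|^2 .$$

For $0<\varepsilon<\infty$, our benchmark is

$$\mathrm{OPT}_\varepsilon=\min_{f\in\mathcal H}\big\{\mathcal L(f)+\varepsilon(\bar\ell(f)-\bar\ell_*)\big\},\qquad b\triangleq1+1/\varepsilon.\tag{1}$$

When $\bar\ell$ has a minimizer $f_*$, we also allow $\varepsilon=\infty$, with $\mathrm{OPT}_\infty=\mathcal L(f_*)$ and $b=1$. **The setting of [1] is the case $b=1$.** A finite $\varepsilon$ gives a more demanding benchmark and does not require $f_*$ to exist. Evaluating (1) at the minimizer of $\mathcal L$ shows that

$$\min\mathcal L\le\mathrm{OPT}_\varepsilon\le\min\mathcal L+\varepsilon\,\bar\ell(0).\tag{2}$$

### 3.2. The Nyström method

For a set $V$ of support vectors, let $\mathcal H_V=\operatorname{span}\{\Phi(x):x\in V\}$. Let $P=P_V$ be the orthogonal projection onto this space, and put $\mathcal L(\mathcal H_V)=\min_{g\in\mathcal H_V}\mathcal L(g)$.

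The usual analysis goes through the residual operator. Indeed, Lemma 2 below gives

$$\|(I-P)\Sigma(I-P)\|\le\frac1{b\rho}\quad\Longrightarrow\quad\mathcal L(\mathcal H_V)\le\mathrm{OPT}_\varepsilon.\tag{3}$$

For uniform sampling this condition is too strong. Take the identity kernel on $\lfloor b\rho/2\rfloor$ equally likely points. The condition fails until every point has been drawn, which takes order $b\rho\ln(b\rho)$ samples.

We work instead with

$$\Gamma\triangleq\operatorname*{ess\,sup}_x\big\langle\Phi(x),\ \Sigma^{-1}\ln(I+b\rho\Sigma+b\rho^2\Sigma^2)\,\Phi(x)\big\rangle,$$

where functions of an operator are extended to the eigenvalue $0$ by continuity. Since $\|\Phi(x)\|\le1$,

$$\Gamma\le c(b)\,\rho,\qquad c(b)\triangleq\sup_{s>0}\frac{\ln(1+bs+bs^2)}s.\tag{4}$$

We have $c(1)=c_*\approx1.1216$. Comparing $1+bs+bs^2$ with the series of $e^{bs}$ shows that $c(b)>b$ for $1\le b<2$, and $c(b)=b$ for $b\ge2$.

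### 3.3. Online regularized kernel learning with uniform sampling

Algorithm 1 is the algorithm of [1] with a shifted step size and a weighted average. As suggested there, the support vectors are the first $M$ instances of the stream.

**Algorithm 1.** Online Nyström learning with weighted averaging.

1. Let $V$ consist of the first $M$ instances, and set $f_1=0$.
2. For $t=1,\dots,T$, receive a new example $(x_t,y_t)$, set $\eta_t=4/(\lambda(t+3))$, and update
$$f_{t+1}=(1-\eta_t\lambda)f_t-\eta_t\,\ell'(y_t,f_t(x_t))\,P\Phi(x_t).$$
3. Output $\widehat f_T=\frac2{T(T+5)}\sum_{t=1}^T(t+2)f_t$.

Each update takes $M$ kernel evaluations and $O(M^2)$ arithmetic operations.

**Theorem 1.** *Let $\varepsilon\in(0,\infty]$ and $\delta,\delta'\in(0,1)$.*

*(a) If $M\ge\Gamma+3\Gamma^{2/3}$, then*

$$\mathrm E\,\mathcal L(\widehat f_T)-\mathrm{OPT}_\varepsilon\le\frac{16G^2}{\lambda T}.$$

*In particular, $M\ge c(b)\rho+3(c(b)\rho)^{2/3}$ suffices for every kernel and distribution.*

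*(b) Suppose that*

$$M\ge b\rho\Big(\ln\frac1\delta+2\ln\ln\frac e\delta+10\Big)+2.$$

*Then, with probability at least $1-\delta-\delta'$,*

$$\mathcal L(\widehat f_T)-\mathrm{OPT}_\varepsilon\le\frac{(16+4\ln(1/\delta'))\,G^2}{\lambda T}.\tag{5}$$

*(c) The conclusion of (b) also holds if $M\ge\lceil2\Gamma+5\Gamma^{2/3}\rceil\lceil\log_2(1/\delta)\rceil$.*

The proof is in Appendix A. We note three consequences.

*The first question of [1].* For fixed $\lambda$ and fixed confidence, a constant number of support vectors gives the rate $O(1/T)$, with no condition on coherence or eigenvalues. The sampling step in [1] has failure probability of order $T^{-3}$. At that level, part (b) asks for $(3+o(1))\rho\ln T$ support vectors, and Theorem 3 shows that $3(\rho-1)\ln T$ are needed.

*Decaying spectra.* Let $\mathcal N_\infty(\tau)=\operatorname{ess\,sup}_x\langle\Phi(x),(\Sigma+\tau I)^{-1}\Phi(x)\rangle$. From $1+bs+bs^2\le(1+bs)^2$ and $\sigma^{-1}\ln(1+b\rho\sigma)=\int_0^{b\rho}(1+t\sigma)^{-1}dt$ we get

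$$\Gamma\le2\int_0^{b\rho}\mathcal N_\infty(1/t)\,\frac{dt}t.$$

If $\mathcal N_\infty(\tau)=O(\tau^{-\theta})$ with $0<\theta\le1$, then $M=O((b\rho)^\theta)$ suffices. The bound of [3] has an additional factor $\ln(b\rho)$.

*The regularized minimizer.* Suppose the $L^2(\mathbb P)$-normalized eigenfunctions have squares bounded by $\mu$. Expanding $\Phi(x)$ in the eigenbasis gives, for every $r$,

$$\Gamma\le2\mu\sum_j\ln(1+b\rho\sigma_j)\le2\mu\Big(r\ln(1+b\rho)+b\rho\sum_{j>r}\sigma_j\Big).$$

The population form of the hypothesis in [1] is $r=O(\log T)$ and $T\sum_{j>r}\sigma_j=O(\lambda)$. Under it, take $\varepsilon=1/T$ and use (2). For fixed $\beta$ and $\lambda$, $O(\mu\log^2T)$ support vectors then give $\mathrm E\,\mathcal L(\widehat f_T)-\min\mathcal L=O(1/T)$. So the budget of [1] is enough to compete with the minimizer of $\mathcal L$ itself.

### 3.4. Adaptive selection of support vectors

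We now replace the choice of $V$ in Algorithm 1 by a greedy choice from a pool of unlabeled instances.

**Algorithm 2.** Barrier selection.

1. Take the first $n$ instances $x'_1,\dots,x'_n$. Put $\widehat\Sigma=\frac1{n+1}\sum_i\Phi(x'_i)\otimes\Phi(x'_i)$ and $R_V=(I-P_V)\widehat\Sigma(I-P_V)$.
2. Start from $V=\emptyset$. For $m=1,\dots,M$, add the pool instance $x$ that minimizes $\operatorname{tr}\big[R_{V\cup\{x\}}(I-mR_{V\cup\{x\}})^{-1}\big]$.

Let $K$ be the kernel matrix of the pool and $\widehat K$ its Nyström approximation. The nonzero eigenvalues of $R_V$ are those of $(K-\widehat K)/(n+1)$, so the rule takes time polynomial in $n$. The pool is discarded afterwards.

**Theorem 2.** *Let $M\ge\lfloor b\rho\rfloor$, so that $\gamma\triangleq\frac1{b\rho}-\frac1{M+1}>0$. Let $n\ge(2+\sqrt{\ln(1/\delta)})^2/\gamma^2$. If Algorithm 1 uses the support vectors chosen by Algorithm 2, then (5) holds with probability at least $1-\delta-\delta'$. If $\delta\le1/T$, then also $\mathrm E\,\mathcal L(\widehat f_T)-\mathrm{OPT}_\varepsilon\le17G^2/(\lambda T)$.*

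The proof is in Appendix B. The confidence level affects the size of the pool but not the number of support vectors.

## 4. Lower bounds

A *problem* consists of a kernel, a loss and a distribution that satisfy Section 3.1 with the given $\beta$ and $\lambda$. We say that $V$ *fails* if $\mathcal L(\mathcal H_V)>\mathrm{OPT}_\varepsilon$.

The problems below have finite instance spaces and do not depend on $T$. When $V$ fails, every classifier supported on $V$ therefore misses the benchmark by a positive amount independent of $T$.

**Theorem 3.** *Fix $\varepsilon\in(0,\infty]$.*

*(a) Let $0<c<c(b)$. For every sufficiently large $\rho$ there is a problem on which $M\le c\rho$ uniform samples give $\mathrm E\,\mathcal L(\mathcal H_V)>\mathrm{OPT}_\varepsilon$. On these problems, the probability that $V$ fails tends to one as $\rho\to\infty$.*

*(b) If $M<(b\rho-1)\ln(1/\delta)$, there is a problem on which $M$ uniform samples fail with probability greater than $\delta$.*

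*(c) If $M+1<b\rho$, every rule that selects $M$ instances without using labels fails on some problem with probability at least $1/(M+1)$.*

*(d) If $(1+\sqrt M)^2<b\rho$, there is a problem on which every set of at most $M$ instances fails.*

The proof is in Appendix C.

These bounds answer the second question of [1] in terms of worst-case sample complexity. In expectation and for large $\rho$, adaptive selection saves exactly the factor $c(b)/b$. This factor is about $1.12$ for the benchmark $f_*$, and it equals $1$ when $\varepsilon\le1$. At high confidence, adaptive selection saves a factor asymptotic to $\ln(1/\delta)$.

## 5. Conclusion

For the guarantee studied in [1], the number of support vectors is governed by $\rho=\beta/\lambda$ and need not grow with $T$. To leading order, the worst-case thresholds are $c_*\rho$ for uniform sampling in expectation, $\rho\ln(1/\delta)$ for uniform sampling at high confidence, and $\rho$ for adaptive selection.

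Two questions remain. For fixed $\delta$ and large $\rho$, our bounds locate the uniform threshold only up to an additive $O(\rho(1+\ln\ln(e/\delta)))$. Also, Algorithm 2 stores a pool much larger than $M$, and we do not know whether the same budget can be reached while storing only $O(M)$ instances.

## Appendix A. Proof of Theorem 1

We first show that the online updates find the best classifier in $\mathcal H_V$. We then reduce the quality of $\mathcal H_V$ to its distance from one fixed vector, and bound that distance.

**Lemma 1.** *Conditionally on $V$, the difference $\mathcal L(\widehat f_T)-\mathcal L(\mathcal H_V)$ has expectation at most $16G^2/(\lambda T)$. With probability at least $1-\delta'$, it is at most the right side of (5).*

**Proof.** The argument follows [10,11]. Let $g$ minimize $\mathcal L$ on $\mathcal H_V$. Then $\lambda g=-P\nabla\bar\ell(g)$, so $\|g\|\le G/\lambda$. Since $\eta_t\lambda\le1$, induction gives $\|f_t\|\le G/\lambda$. Hence the stochastic gradient $g_t=\lambda f_t+\ell'(y_t,f_t(x_t))P\Phi(x_t)$ has norm at most $2G$.

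Put $d_t=\|f_t-g\|$ and $\xi_t=\langle\nabla\mathcal L(f_t)-g_t,f_t-g\rangle$. Expanding $d_{t+1}^2$ and using strong convexity,

$$\mathcal L(f_t)-\mathcal L(g)\le\frac{d_t^2-d_{t+1}^2}{2\eta_t}+2\eta_tG^2-\frac\lambda2d_t^2+\xi_t .$$

After multiplication by $t+2$, the right side becomes

$$\frac\lambda8\big[(t+1)(t+2)d_t^2-(t+2)(t+3)d_{t+1}^2\big]+\frac{8G^2}\lambda\cdot\frac{t+2}{t+3}+(t+2)\Big(\xi_t-\frac\lambda4d_t^2\Big).$$

The first terms telescope to at most $3G^2/(4\lambda)$. The second terms sum to at most $(8T-2)G^2/\lambda$. By convexity,

$$\frac{T(T+5)}2\big(\mathcal L(\widehat f_T)-\mathcal L(g)\big)\le\frac{8TG^2}\lambda+Y,\qquad Y=\sum_{t=1}^T(t+2)\Big(\xi_t-\frac\lambda4d_t^2\Big).$$

Given the past, $\xi_t$ has mean zero and lies in an interval of length $2Gd_t$. Thus $\mathrm EY\le0$. Hoeffding's lemma gives $\mathrm E\,e^{\theta Y}\le1$ for $\theta=\lambda/(2G^2(T+2))$. So $Y\le\theta^{-1}\ln(1/\delta')$ with probability at least $1-\delta'$. Both claims follow. □

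Let $f$ be the minimizer in (1), or $f=f_*$ if $\varepsilon=\infty$. Define the deterministic quantities

$$A=\rho\Sigma,\qquad B=I+A,\qquad w=\nabla\bar\ell(f)/\lambda,\qquad u=B^{-1}(f+w),\qquad h=f-u,$$

$$\omega=\frac2\lambda\big(\mathrm{OPT}_\varepsilon-\mathcal L(f)\big)\ge0,\qquad\Theta=\|u\|_B^2+\omega .$$

The distance we need to control is $D_V=\min_{g\in\mathcal H_V}\|g-h\|_B^2$.

**Lemma 2.** *For every $V$,*

$$\mathcal L(\mathcal H_V)-\mathrm{OPT}_\varepsilon\le\frac\lambda2(D_V-\Theta).\tag{A.1}$$

*For every $v\in\mathcal H$,*

$$\langle h,v\rangle^2\le b\,(\|u\|_A^2+\omega)\,\|v\|_A^2 .\tag{A.2}$$

*For $0\le\zeta\le1$ and $v=(I-P_V)(f-\zeta u)$,*

$$D_V\le\Theta-(1-3\zeta)\|v\|^2+b\|v\|_A^2,\qquad\sqrt{D_V}\le(1-\zeta)\sqrt\Theta+\|v\|_B.\tag{A.3}$$

**Proof.** Smoothness of the loss gives, for all $v$,

$$\frac2\lambda\big(\bar\ell(f+v)-\bar\ell(f)\big)\le2\langle w,v\rangle+\|v\|_A^2.\tag{A.4}$$

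Adding the regularizer,

$$\frac2\lambda\big(\mathcal L(f+v)-\mathcal L(f)\big)\le2\langle Bu,v\rangle+\|v\|_B^2=\|f+v-h\|_B^2-\|u\|_B^2 .$$

This proves (A.1).

For both finite and infinite $\varepsilon$ we have $\frac2\lambda(\bar\ell(f)-\bar\ell_*)=(b-1)\omega$. So the right side of (A.4) is at least $-(b-1)\omega$. Applying this to all multiples of $v$ yields

$$\langle w,v\rangle^2\le(b-1)\,\omega\,\|v\|_A^2.\tag{A.5}$$

Since $h=Au-w$, we obtain $|\langle h,v\rangle|\le(\|u\|_A+\sqrt{(b-1)\omega})\|v\|_A$. The Cauchy–Schwarz inequality then gives (A.2).

For (A.3), put $t=1-\zeta$ and take $g=P_V(f-\zeta u)$. Then $g-h=tu-v$, and the second inequality is the triangle inequality. Because $\langle f-\zeta u,v\rangle=\|v\|^2$, we have $\langle Bu,v\rangle=\|v\|^2+\zeta\langle u,v\rangle+\langle w,v\rangle$. Therefore

$$\|tu-v\|_B^2=t^2\|u\|_B^2-(1-2\zeta)\|v\|^2+\|v\|_A^2-2t\zeta\langle u,v\rangle-2t\langle w,v\rangle .$$

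Now $2|\langle u,v\rangle|\le\|u\|_B^2+\|v\|^2$, and (A.5) gives $2|\langle w,v\rangle|\le\omega+(b-1)\|v\|_A^2$. Since $t^2+\zeta\le1$, the first inequality follows. □

Taking $\zeta=0$ in (A.3) and using (A.1) proves (3). If $\Theta=0$ or $\Sigma=0$, then $h=0$ by (A.2), so $D_V=0$ and Theorem 1 follows from Lemma 1. We assume from now on that $\Theta>0$ and $\Sigma\ne0$, which implies $\Gamma>0$.

The next lemma is the central step. Each sample point receives an artificial time whose law depends on the point. This law is chosen to cancel the denominator in a projection step.

**Lemma 3.** *Let $z(x)\in\mathcal H$ be bounded and measurable, let $C=\mathrm E\,z\otimes z$, and let $s>0$. Suppose that $\langle z,C^{-1}\ln(I+sC)z\rangle\le\nu$ almost surely. Let $z_1,z_2,\dots$ be independent copies of $z$, and let $N$ be an independent Poisson variable with mean $\nu$. Then, for every $v\in\mathcal H$,*

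$$\mathrm E\operatorname{dist}^2\big(v,\operatorname{span}\{z_1,\dots,z_N\}\big)\le\langle v,(I+sC)^{-1}v\rangle .$$

**Proof.** Put $Q_t=(I+tC)^{-1}$ and $q_t(x)=\|z(x)\|_{Q_t}^2$. Let $\Pi$ be a Poisson process of pairs $(t,x)$, $0<t<s$, with intensity $q_t(x)\,dt\,\mathbb P(dx)$. Its $x$-coordinates form a Poisson process whose intensity with respect to $\mathbb P$ is

$$\int_0^sq_t(x)\,dt=\langle z(x),C^{-1}\ln(I+sC)z(x)\rangle\le\nu .$$

Adding an independent Poisson process raises the intensity to $\nu\mathbb P$, which gives the law of $N$ independent samples. Additional points only decrease the distance, so it suffices to treat the span of the points of $\Pi$.

Almost surely, $\Pi$ is finite, its times are distinct, and $q_t(x)>0$ at each of its points. Start from $v$ and visit the points in *decreasing* order of time. Let $v_t$ be the current vector after all points with time greater than $t$ have been visited. At the point $(t,x)$, replace $v_t$ by

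$$v_t-\frac{\langle v_t,Q_tz(x)\rangle}{q_t(x)}\,z(x).$$

The final vector $v_0$ differs from $v$ by an element of the span.

Follow $\|v_t\|_{Q_t}^2$ as $t$ decreases from $s$ to $0$. Between points it grows at rate $\|Q_tv_t\|_C^2$, because $\frac d{dt}Q_t=-Q_tCQ_t$. At a point it drops by $\langle v_t,Q_tz(x)\rangle^2/q_t(x)$. Thus

$$\|v_0\|^2=\|v\|_{Q_s}^2+\int_0^s\|Q_tv_t\|_C^2\,dt-\sum_{(t,x)\in\Pi}\frac{\langle Q_tv_t,z(x)\rangle^2}{q_t(x)}.\tag{A.6}$$

The growth rate is at most $\|C\|\,\|v_t\|_{Q_t}^2$. Hence $\|v_t\|_{Q_t}^2\le e^{s\|C\|}\|v\|^2$, and all terms of (A.6) are bounded.

The Mecke formula [22, Theorem 4.1] states that a Poisson process with intensity $\pi$ satisfies $\mathrm E\sum_{p\in\Pi}F(p,\Pi)=\int\mathrm E\,F(p,\Pi\cup\{p\})\,\pi(dp)$ for measurable $F\ge0$. Inserting a point at time $t$ does not change $v_t$. The expectation of the sum in (A.6) is therefore

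$$\int_0^s\mathrm E\int\langle Q_tv_t,z(x)\rangle^2\,\mathbb P(dx)\,dt=\mathrm E\int_0^s\|Q_tv_t\|_C^2\,dt .$$

The last two terms of (A.6) cancel in expectation, so $\mathrm E\|v_0\|^2=\|v\|_{Q_s}^2$. □

Write $P_m$ and $D_m$ for $P_V$ and $D_V$ when $V$ consists of the first $m$ samples. We also need a cruder, discrete version of Lemma 3.

**Lemma 4.** *For every $v\in\mathcal H$, $\ \mathrm E\|(I-P_m)v\|^2\le\langle v,(I+m\Sigma)^{-1}v\rangle$.*

**Proof.** Put $Q_j=(I+j\Sigma)^{-1}$. For a fresh sample $x$, let $v'=v-\langle v,Q_j\Phi(x)\rangle\Phi(x)$. Since $\|\Phi(x)\|_{Q_j}\le1$,

$$\mathrm E\|v'\|_{Q_j}^2\le\langle v,(Q_j-Q_j\Sigma Q_j)v\rangle\le\|v\|_{Q_{j+1}}^2 .$$

The last step is the scalar inequality $q-q^2\sigma\le q/(1+q\sigma)$. Apply this update with $j=m-1,\dots,0$, using one sample each time. □

**Proof of Theorem 1(a) and (c).** Let $q\ge1$ and $\Lambda=q\Gamma$. We claim that

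$$m\ge\Lambda+3\Lambda^{2/3}\quad\Longrightarrow\quad\mathrm ED_m\le\Theta/q.\tag{A.7}$$

Put $\nu=\Lambda+\Lambda^{2/3}$ and $a=\nu/\Gamma\ge1$. Apply Lemma 3 with $z=B^{1/2}\Phi(x)$, $C=B\Sigma$, $s=ab\rho$ and $v=B^{1/2}h$. Its hypothesis holds because $\ln(1+at)\le a\ln(1+t)$ for $t\ge0$, so that

$$\langle z,C^{-1}\ln(I+sC)z\rangle=\langle\Phi(x),\Sigma^{-1}\ln(I+abAB)\Phi(x)\rangle\le a\Gamma=\nu .$$

The lemma and (A.2) give

$$\mathrm ED_N\le\langle h,(B^{-1}+abA)^{-1}h\rangle\le\sup_v\big\{2\langle h,v\rangle-ab\|v\|_A^2\big\}\le\Theta/a .$$

The sequence $D_m$ is nonnegative and nonincreasing, so $\mathrm ED_N\ge\Pr(N\le m)\,\mathrm ED_m$.

Let $j=m+1-\nu\ge2\Lambda^{2/3}+1$. Then $j^2\ge\Lambda^{4/3}+\Lambda=\nu\Lambda^{1/3}$, and Cantelli's inequality yields

$$\Pr(N\le m)\ge\frac{j^2}{j^2+\nu}\ge\frac{\Lambda^{1/3}}{\Lambda^{1/3}+1}=\frac\Lambda\nu .$$

Hence $\mathrm ED_m\le\nu\Theta/(a\Lambda)=\Theta/q$, which is (A.7).

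Part (a) follows from the case $q=1$, together with (A.1) and Lemma 1.

For (c), take $q=2$. By Markov's inequality, a block of $\lceil2\Gamma+5\Gamma^{2/3}\rceil$ samples has $D_V\le\Theta$ with probability at least $1/2$. Among $\lceil\log_2(1/\delta)\rceil$ independent blocks, at least one has this property with probability at least $1-\delta$, and then so does their union. Apply (A.1) and Lemma 1 again. □

**Proof of Theorem 1(b).** The events $F_m=\{D_m>\Theta\}$ decrease with $m$. By (A.1) and Lemma 1, it suffices to show that $\Pr(F_M)\le\delta$. Set

$$l=\ln(1/\delta),\qquad L=l+2\ln(1+l)+8,\qquad\zeta=\frac2{3L},\qquad k=\lceil b\rho\rceil .$$

The hypothesis implies $M-2k\ge b\rho L$. Let $\tilde f=f-\zeta u=h+(1-\zeta)u$ and $v_m=(I-P_m)\tilde f$. Define

$$a_m=\mathrm E\big[\|v_m\|^2\mathbf 1_{F_m}\big],\qquad a'_m=\mathrm E\big[\|v_m\|_\Sigma^2\mathbf 1_{F_m}\big].$$

On $F_m$, the two inequalities of (A.3) give $b\rho\|v_m\|_\Sigma^2\ge(1-3\zeta)\|v_m\|^2$ and $\|v_m\|_B^2\ge\zeta^2\Theta$. Consequently,

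$$a'_m\ge\frac{1-3\zeta}{b\rho}\,a_m,\qquad\zeta^2\Theta\Pr(F_m)\le a_m+\rho a'_m.\tag{A.8}$$

We split the samples into three groups.

*The first $k$ samples.* By Lemma 4 and (A.2),

$$a_k\le\langle\tilde f,(I+bA)^{-1}\tilde f\rangle=\sup_v\big\{2(1-\zeta)\langle u,v\rangle-\|v\|^2+2\langle h,v\rangle-b\|v\|_A^2\big\}\le\|u\|^2+\|u\|_A^2+\omega=\Theta .$$

*The next $M-2k$ samples.* If $x$ is sample number $m+1$, then

$$\|v_{m+1}\|^2\le\|v_m-\langle v_m,\Phi(x)\rangle\Phi(x)\|^2\le\|v_m\|^2-\langle v_m,\Phi(x)\rangle^2 .$$

Since $F_{m+1}\subseteq F_m$ and $x$ is independent of the first $m$ samples,

$$a_{m+1}\le a_m-a'_m.\tag{A.9}$$

With the first part of (A.8), this gives $a_{M-k}\le\Theta e^{-(1-3\zeta)L}=\Theta e^{2-L}$.

*The last $k$ samples.* By (A.9), $a_m$ is nonincreasing and $\sum_{m=M-k}^{M-1}a'_m\le a_{M-k}$. Averaging the second part of (A.8) over these $k$ indices gives

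$$\zeta^2\Theta\Pr(F_M)\le(1+\rho/k)\,a_{M-k}\le2\Theta e^{2-L}.$$

Finally, $L\le8(1+l)$ and $e^{-L}=e^{-8}\delta/(1+l)^2$. Therefore

$$\Pr(F_M)\le\tfrac92L^2e^{2-L}\le288\,e^{-6}\,\delta<\delta.\qquad\square$$

## Appendix B. Proof of Theorem 2

The following lemma uses the method of [19,20]. We give a direct proof.

**Lemma 5.** *Algorithm 2 is well defined, and after $m$ steps $\|R_V\|<1/(m+1)$.*

**Proof.** All operators act on the finite-dimensional span of the pool. Write $\Psi_m(R)=\operatorname{tr}[R(I-mR)^{-1}]$. We show by induction that, after $m$ steps, $R=R_V$ satisfies $m\|R\|<1$ and $\Psi_m(R)<1$. These conditions give $\sigma/(1-m\sigma)<1$ for each eigenvalue $\sigma$ of $R$, and hence $\|R\|<1/(m+1)$.

They hold for $m=0$ because $\operatorname{tr}\widehat\Sigma<1$. Suppose they hold for $m$. Every candidate $R_i=R_{V\cup\{x'_i\}}$ is a compression of $R$, so $(m+1)\|R_i\|<1$. It remains to find $i$ with $\Psi_{m+1}(R_i)<1$, and we may assume $R\ne0$.

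Put $z_i=(I-P_V)\Phi(x'_i)/\sqrt{n+1}$, so that $R=\sum_iz_i\otimes z_i$. Let $p(s)=\det(I-sR)$ and $p_i(s)=\det(I-sR_i)$. Since $R_i$ is the compression of $R$ to $z_i^\perp$, Cramer's rule gives

$$\|z_i\|^2p_i(s)=p(s)\langle z_i,(I-sR)^{-1}z_i\rangle .$$

Summing over $i$ yields $\sum_i\|z_i\|^2p_i=-p'$.

At $s=m+1$, all $p_i$ are positive and $\Psi_{m+1}(R_i)=-p_i'/p_i$. Let $\tau_j\ge0$ be the eigenvalues of $R(I-(m+1)R)^{-1}$. Averaging with weights $\|z_i\|^2p_i(m+1)$,

$$\min_i\Psi_{m+1}(R_i)\le\frac{p''(m+1)}{-p'(m+1)}=\frac{(\sum_j\tau_j)^2-\sum_j\tau_j^2}{\sum_j\tau_j}.$$

The induction hypothesis says that $\sum_j\tau_j/(1+\tau_j)=\Psi_m(R)<1$. By Cauchy–Schwarz, $(\sum_j\tau_j)^2<\sum_j\tau_j(1+\tau_j)$. So the last ratio is less than one. □

**Proof of Theorem 2.** Let $\Sigma_n=\frac{n+1}n\widehat\Sigma$ be the empirical second moment of the pool. The Hilbert–Schmidt norm of $\Sigma_n-\Sigma$ has mean at most $n^{-1/2}$. It changes by at most $\sqrt2/n$ when one instance is replaced. By McDiarmid's inequality, with probability at least $1-\delta$,

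$$\|\widehat\Sigma-\Sigma\|\le\frac1{n+1}+\frac{1+\sqrt{\ln(1/\delta)}}{\sqrt n}\le\gamma .$$

On this event, Lemma 5 gives $\|(I-P)\Sigma(I-P)\|\le\frac1{M+1}+\gamma=\frac1{b\rho}$. Now (3) and Lemma 1 prove (5).

On the complementary event, $\mathcal L(\mathcal H_V)-\mathrm{OPT}_\varepsilon\le\mathcal L(0)-\min\mathcal L\le G^2/(2\lambda)$. For $\delta\le1/T$, this adds at most $G^2/(2\lambda T)$ to the expectation. □

## Appendix C. Proof of Theorem 3

All the problems use the loss $\ell(y,z)=\frac\beta2(z-y)^2$ for $|z|\le1$, continued by its tangent lines outside this interval. For $y=\pm1$ it is nonnegative, convex and $\beta$-smooth, with $G=2\beta$.

Choose a unit vector $\psi$ with $A\psi=S\psi$ and $S>0$, where $A=\rho\Sigma$. Choose $\alpha>0$ with $\alpha^2<\min\{1,1/\rho\}$, and draw labels $y=\pm1$ with $\mathrm E[y\mid x]=\alpha\psi(x)$. Then $f_*=\alpha\psi$. Whenever $\|\alpha g\|\le1$,

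$$\mathcal L(\alpha g)=\bar\ell_*+\frac{\lambda\alpha^2}2J(g),\qquad J(g)\triangleq\|g-\psi\|_A^2+\|g\|^2 .$$

The minimizer $g$ of $J$ on $\mathcal H_V$ has $\|g\|^2\le J(0)\le\rho$. Thus $\alpha g$ lies in the open unit ball. It is a local minimizer of $\mathcal L$ on $\mathcal H_V$, and hence a global one by convexity. Writing $J_V=\min_{\mathcal H_V}J$, we obtain $\mathcal L(\mathcal H_V)=\bar\ell_*+\lambda\alpha^2J_V/2$.

For finite $\varepsilon$, we bound (1) from above using the functions $t\alpha\psi$ with $0\le t\le1$. Here

$$\min_t\big\{(1+\varepsilon)S(1-t)^2+t^2\big\}=\frac S{S+1-1/b}.$$

For $\varepsilon=\infty$ the right side equals $1=J(\psi)$. In both cases,

$$\mathcal L(\mathcal H_V)-\mathrm{OPT}_\varepsilon\ge\frac{\lambda\alpha^2}2\Big(J_V-\frac S{S+1-1/b}\Big).\tag{C.1}$$

**Proof of (b) and (c).** Use the identity kernel on a finite set. Let $\psi=\Phi(j)$ for a point $j$ of probability $p$, so that $S=\rho p$. If $j\notin V$, then $J_V=S$. By (C.1), $V$ then fails as soon as $p>1/(b\rho)$.

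For (b), the hypothesis gives $b\rho>1$ and

$$\Big(1-\frac1{b\rho}\Big)^M\ge e^{-M/(b\rho-1)}>\delta .$$

Take two points, with $p$ slightly larger than $1/(b\rho)$. Then $j$ is missed with probability greater than $\delta$.

For (c), take $M+1$ equally likely points, so that $p=1/(M+1)>1/(b\rho)$. The rule does not use labels, so the law of $V$ does not depend on $j$. Some point is missed with probability at least $1/(M+1)$, and we choose it as $j$. □

**Proof of (a) and (d).** Let $x$ be uniform on $\{1,\dots,n\}$. Let $\kappa(i,i)=1$, and $\kappa(i,j)=p\in(0,1)$ for $i\ne j$. This is a Gaussian kernel on the vertices of a regular simplex.

Let $\psi$ be the unit vector along $\sum_i\Phi(i)$, and put $\sigma=p+(1-p)/n$. Then $A\psi=S\psi$ with $S=\rho\sigma$. On $\psi^\perp$, the operator $A$ is multiplication by $s=\rho(1-p)/n$.

Suppose $V$ has $N\ge1$ distinct points. For $g=\sum_{i\in V}c_i\Phi(i)$, put $t=\langle g,\psi\rangle=\sqrt\sigma\sum_ic_i$. Then

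$$\|g-t\psi\|^2=(1-p)\Big(\sum_ic_i^2-\frac{(\sum_ic_i)^2}n\Big)\ge t^2\,\frac sS\Big(\frac nN-1\Big).$$

Define

$$W=s(1+s)\Big(\frac nN-1\Big),\qquad Z=\frac{SW}{S+W}\in[0,S).$$

Since $J(g)=S(1-t)^2+t^2+(1+s)\|g-t\psi\|^2$, we get

$$J_V\ge\min_t\big\{S(1-t)^2+(1+W/S)t^2\big\}=\frac S{S+1-Z}.\tag{C.2}$$

Comparison with (C.1) shows that $V$ fails whenever $Z>1/b$.

For (d), the case $M=0$ is covered by (c). For $M\ge1$ it suffices to treat $N=M$, since removing support vectors cannot help. Take $p=1/(1+\sqrt M)$. As $n\to\infty$,

$$\frac1Z=\frac1S+\frac1W\longrightarrow\frac1\rho\Big(\frac1p+\frac M{1-p}\Big)=\frac{(1+\sqrt M)^2}\rho<b .$$

So for large $n$, every $V$ fails.

For (a), it suffices to treat $M=\lfloor c\rho\rfloor$. Since $c<c(b)$, there is $s_0>0$ with $e^{cs_0}<1+bs_0+bs_0^2$. Take $p=\rho^{-1/2}$ and $n=\lceil\rho/s_0\rceil$, and let $\rho\to\infty$. Then $S\to\infty$, $s\to s_0$ and $M/n\to cs_0$.

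The number $N$ of distinct samples has mean $n(1-(1-1/n)^M)$. Its variance is at most $n$, because the indicators of the sampled points are negatively correlated. Hence $N/n\to1-e^{-cs_0}$ in probability, and

$$Z\longrightarrow\frac{s_0(1+s_0)}{e^{cs_0}-1}>\frac1b\qquad\text{in probability.}$$

Thus $V$ fails with probability tending to one.

Since $Z\ge0$, we also have $\mathrm EZ>1/b$ for large $\rho$. The right side of (C.2) is convex and increasing in $Z$, so Jensen's inequality gives

$$\mathrm EJ_V\ge\frac S{S+1-\mathrm EZ}>\frac S{S+1-1/b}.$$

By (C.1), $\mathrm E\,\mathcal L(\mathcal H_V)>\mathrm{OPT}_\varepsilon$. □
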